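\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sp}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Square-root acceleration of the Krylov-Schur eigensolver by sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

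\begin{document}
\maketitle

\begin{abstract}
This work proves that sketching can reduce the number of restarts of the Krylov-Schur eigensolver quadratically. Consider a symmetric matrix whose wanted and unwanted eigenvalues are separated by a small gap $\gamma$, the rest of the spectrum being fixed and generic. The deterministic method needs order $\gamma^{-1}\log(1/\eta)$ restarts to reach accuracy $\eta$. With a bounded number of Gaussian sketches of suitable size, the randomized method needs only $O(\gamma^{-1/2}\log(1/\eta))$, with probability bounded below independently of $\gamma$ and $\eta$. This holds for any number of retained vectors, any number $p\ge2$ of shifts, and almost every starting vector. On an open set of starting vectors, one sketch is enough. The cause is the reuse of the sketch: its small errors add up coherently and carry a shift to the edge of the unwanted spectrum.
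\end{abstract}

\section{Introduction}
The subject of this work is the number of restarts needed to compute the $k$ largest eigenvalues of a symmetric matrix $A\in\R^{n\times n}$ and their eigenvectors. The Krylov-Schur method (KS) of \cite{Stewart} builds the subspace
$$\K_m(A,v)\coloneqq\Sp\{v,Av,\dots,A^{m-1}v\},\qquad m=k+p,$$
retains $k$ Ritz vectors, and expands again. In exact arithmetic it agrees with implicit restarting with $p$ exact shifts \cite{Sorensen} and with thick-restart Lanczos \cite{WuSimon}. Restarting bounds the memory, but it has a price. If $\gamma$ is the gap below the last wanted eigenvalue, the work grows like $1/\gamma$, whereas the Chebyshev bound for the unrestarted method grows like $1/\sqrt\gamma$.

Randomization was brought to Krylov methods to make orthogonalization cheaper \cite{BalabanovGrigori,NakatsukasaTropp}. In the randomized Krylov-Schur method (rKS) of de Damas and Grigori \cite{DG}, inner products are taken after applying a sketch $\Omega\in\R^{d\times n}$. These authors observed that rKS often also needs \emph{fewer restarts} than KS, and they left open whether randomization is responsible. A similar effect is reported for matrix functions in \cite{Guidotti}. Recent theory treats the sketch as a source of error: Zhou and Tisseur \cite{ZhouTisseur} quantify the perturbation of the Ritz values on one subspace, and Grigori, Kressner, Shao and Simunec \cite{GKSS} remove this perturbation, which gives back the convergence of KS.

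In this article, we show that the perturbation can change the exponent of $\gamma$ from $1$ to $1/2$. This is Theorem~\ref{th:main}. It holds for all $k\ge1$ and $p\ge2$, for almost every choice of the remaining eigenvalues, and for almost every starting vector. The method still uses its own discarded Ritz values as shifts, and it has no momentum term and no enclosure of the spectrum. Our only change to rKS is to redraw the sketch a bounded number of times. Theorem~\ref{th:single} treats the unchanged method. To our knowledge, these are the first results proving that sketching reduces the iteration count of a restarted eigensolver by an unbounded factor.

The proof builds on the fact that restarted Krylov polynomials tend to alternate between two limits, which goes back to Akaike \cite{Akaike} and Forsythe \cite{Forsythe}. We use Forsythe's monotone quantity and an estimate on the variation of these polynomials due to Zhuk, in the form given by Colbrook, Stepaniants and Townsend \cite{CST}. The idea that breaking the alternation helps is from Baker, Jessup and Manteuffel \cite{BJM}. The closest earlier work is that of Embree, Morgan and Nguyen \cite{EMN}, who show through experiments and $2\times2$ examples that changing the inner product can break it in GMRES. We show that a fixed, nearly Euclidean inner product makes the pair of polynomials drift along an explicit differential equation. This equation can blow up in finite time, and the blow-up produces the acceleration.

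The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:reduce} reduces a restart to a map on the unwanted spectrum and analyzes KS. We derive the drift in Section~\ref{sec:drift} and study the blow-up in Section~\ref{sec:edge}. Section~\ref{sec:proofs} completes the proofs.

\subsection{Preliminaries}\label{sec:prelim}
Arithmetic is exact. Norms are Euclidean or spectral, and polynomials of bounded degree are measured by their coefficients. Let $k\ge1$, $p\ge2$ and $m=k+p$. The symmetric matrix $A$ has the distinct eigenvalues
$$\xi_1>\dots>\xi_k>\lambda_0>\lambda_1>\dots>\lambda_N,\qquad \xi_k=\lambda_0+\gamma,\qquad N\ge p,$$
with arbitrary multiplicities. We assume that the starting vector has a nonzero projection on each eigenspace. The normalized projections are denoted $f_1,\dots,f_k,e_0,\dots,e_N$. All iterates lie in their span, and we always work in this basis.

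The \emph{fixed data} are $k$, $p$, all eigenvalues except $\xi_k$, and the coordinates of the starting vector. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the fixed data and may change from line to line. They never depend on $\gamma$, $d$, $n$ or the tolerance.

\begin{definition}[Generic spectrum]
The points $\lambda_0,\dots,\lambda_N$ are \emph{generic} if no polynomial of degree exactly $p$ takes values in $\{-1,1\}$ at $p+2$ of them.
\end{definition}
For given $p+2$ indices and non-constant signs, this excludes the zeros of a divided difference, which is a nonzero rational function of the points. Generic spectra therefore form an open set of full measure.

The sketch $\Omega$ has independent $\mathcal N(0,1/d)$ entries. We write the Gram matrix of the sketched basis vectors as
$$G=I+\eps E,\qquad \eps\coloneqq d^{-1/2}.$$
By the central limit theorem, the entries of $E$ on and above the diagonal converge jointly to independent nondegenerate Gaussians. Using a finite net, we obtain for all $K,\kappa>0$
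\begin{equation}\label{eq:ball}
\liminf_{d\to\infty}\ \inf_{E_*=E_*^T,\ \norm{E_*}\le K}\ \mathbb P(\norm{E-E_*}\le\kappa)>0 .
\end{equation}
This is the only property of the sketch used for Theorem~\ref{th:main}.

\section{The two methods and their convergence rates}\label{sec:results}
This section recalls the polynomial form of a restart and states the main results.

\subsection{The restart as a polynomial filter}
Given $v$, let $\chi$ be the monic polynomial of degree $m$ that minimizes $\norm{\Omega\chi(A)v}$. In the basis $v,\dots,A^{m-1}v$, the sketched Rayleigh quotient of \cite{DG} is the companion matrix of $\chi$. The Ritz values are thus the zeros $\theta_1,\dots,\theta_m$ of $\chi$, which we order by decreasing real part. The last $p$ are the \emph{shifts}, and a restart is the map
\begin{equation}\label{eq:restart}
v^+=\psi(A)v,\qquad \psi(z)\coloneqq(z-\theta_{k+1})\cdots(z-\theta_m).
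\end{equation}
Indeed, the Ritz space of $\theta_1,\dots,\theta_k$ is $\K_k(A,v^+)$. KS is the case $G=I$, for which we set $\eps=0$ and $E=0$. On the events considered below all Ritz values are real and simple, so the treatment of ties and complex pairs is irrelevant.

We write $\U=\K_k(A,v)$ and measure the error by the largest principal angle,
$$\err\coloneqq\tan\angle(\U,\Sp\{f_1,\dots,f_k\}).$$
An index $t$ refers to the state after $t$ restarts.

Algorithm~\ref{alg} runs rKS in \emph{epochs} of $L$ restarts, with one sketch per epoch. To change the sketch, one sketch-orthonormalizes the $k+1$ stored vectors again, by the similarity and translation of \cite[Section 2.3]{DG}. This does not change $\U$.

\begin{algorithm}[ht]
\caption{rKS with one sketch per epoch}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $v$, $k$, $p$, the sketching size $d$, and $L=2\lceil\sqrt d\,\rceil$.
\For{each epoch}
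\State Draw an independent Gaussian sketch $\Omega\in\R^{d\times n}$.
\State Perform $L$ restarts \eqref{eq:restart} with this sketch.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A quadratic separation between KS and rKS}
\begin{theorem}\label{th:main}
Let $N\ge p+1$ and let $\lambda_0,\dots,\lambda_N$ be generic. There are $c,C>0$, depending only on the fixed data, such that the following holds for $0<\gamma\le c$.
\begin{enumerate}
\item[(i)] KS satisfies $\err_t\ge c\,e^{-C\gamma t}$ for every $t\ge0$.
\item[(ii)] If $C/\gamma\le d\le c/\gamma^2$, then with probability at least $c$ Algorithm~\ref{alg} satisfies
$$\err_t\le\exp\bigl(-c\sqrt{\gamma d}\,\bigr)\quad\text{for some } t\le C\sqrt d .$$
\end{enumerate}
\end{theorem}

The probability can be amplified without knowing the number of epochs required.

\begin{corollary}
In this setting, let $\exp(-c/\sqrt\gamma)\le\eta\le c$. KS needs at least $c\gamma^{-1}\log(1/\eta)$ restarts to reach $\err\le\eta$. Take $d=\lceil C_0\gamma^{-1}\log^2(1/\eta)\rceil$ with a suitable constant $C_0$, and run Algorithm~\ref{alg}, returning to the starting vector with probability $1/2$ after each epoch. For every $j\ge1$, it reaches $\err\le\eta$ within
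$$Cj\,\gamma^{-1/2}\log(1/\eta)$$
restarts with probability at least $1-2^{-j}$.
\end{corollary}
\begin{proof}
The first claim follows from (i). The run in (ii) uses at most $J=O(1)$ epochs. Whatever the past, a block of $J+1$ epochs contains such a run with probability at least $2^{-J}c$.
\end{proof}

The second theorem concerns rKS as proposed in \cite{DG}, where the sketch is never redrawn. It also shows that the probability of acceleration need not be small.

\begin{theorem}[One sketch]\label{th:single}
Statements (i) and (ii) hold with a single sketch in the following cases.
\begin{enumerate}
\item[(a)] The points $\lambda_0,\dots,\lambda_N$ are generic, $N\ge p$, and the starting vector lies in a certain nonempty open set. This set depends on $\gamma$, but not on $d$, and the constants are uniform over it.
\item[(b)] We have $k=1$, $p=2$, the eigenvalues are $1+\gamma,1,0,-1$, and the starting vector has coordinates $(1,1,\gamma,\gamma/\sqrt8)$. In this case the probability in (ii) is at least $1/3$.
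\end{enumerate}
\end{theorem}

\begin{remark}
These results compare the two methods with the same $k$ and $p$ as one gap closes. Retaining one more vector would remove that gap for both. The constants come from compactness arguments. They may be very poor, and we do not claim uniformity in the rest of the spectrum. The sketching size is also larger than the choice $d=2m$ of \cite{DG}. We therefore establish that sketching can accelerate convergence, but not that our mechanism accounts for those particular experiments.
\end{remark}

The proofs occupy the rest of the paper. For rKS, the notation $o(1)$ refers to the limit
\begin{equation}\label{eq:limit}
\eps/\sqrt\gamma\to0,\qquad \gamma/\eps\to0,
\end{equation}
which corresponds to the range of $d$ in (ii) and forces $\eps,\gamma\to0$. A run \emph{succeeds} when it reaches $\err\le\exp(-c\sqrt\gamma/\eps)$ for a constant $c>0$.

\section{Reducing a restart to the unwanted spectrum}\label{sec:reduce}
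In this section we show that a restart is close to a step of Forsythe's iteration on $\lambda_0,\dots,\lambda_N$, and we prove part (i) of Theorem~\ref{th:main}.

\subsection{The reduced vector}
Write $v=\sum w_lf_l+\sum v_ie_i$ with all $w_l\ne0$. Let $\Xi(z)=\prod_l(z-\xi_l)$ and $s=\Xi(A)v\in\Sp\{e_i\}$. The space $\U$ has the basis
$$\hat f_l=f_l+\frac{(A-\xi_lI)^{-1}s}{\Xi'(\xi_l)w_l},\qquad l=1,\dots,k,$$
where the inverse is taken on $\Sp\{e_i\}$. Define
$$\tau\coloneqq e_0^T\hat f_k=\frac{-s_0}{\gamma\,\Xi'(\xi_k)w_k}=\frac{v_0}{w_k}\prod_{l<k}\frac{\lambda_0-\xi_l}{\xi_k-\xi_l},\qquad a_l\coloneqq\frac{\norm s}{|w_l|},\qquad a\coloneqq\max_la_l .$$
Then $\hat f_l=f_l+O(a_l)$ for $l<k$, and $\hat f_k=f_k+\tau e_0+O(a_k)$. The number $\tau$ is the slowly converging part of the error. We also set
$$Z\coloneqq\Bigl(\frac{e_0-\tau f_k}{\sqrt{1+\tau^2}},\,e_1,\dots,e_N\Bigr),\qquad r\coloneqq\frac{Z^Ts}{\norm{Z^Ts}},\qquad F\coloneqq Z^TEZ,$$
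and call $r=(r_0,\dots,r_N)$ the \emph{reduced vector}. For bounded $\tau$,
\begin{equation}\label{eq:err}
|\tau|\le\err\le|\tau|+Ca,\qquad a_k\asymp\gamma|\tau|/|r_0| .
\end{equation}
A restart acts exactly by
\begin{equation}\label{eq:exact}
s^+=\psi(A)s,\qquad w_l^+=\psi(\xi_l)w_l,\qquad \tau^+=\tau\,\psi(\lambda_0)/\psi(\xi_k).
\end{equation}

Let $\Lambda=\diag(\lambda_0,\dots,\lambda_N)$. For a unit vector $r$, let $\beta(r)$ be the minimum of $\norm{q(\Lambda)r}$ over monic $q$ of degree $p$. If $\beta(r)>0$, the minimizer $\pi_r$ is the orthogonal polynomial for the weights $r_i^2$. It depends smoothly on these weights, has simple zeros in $(\lambda_N,\lambda_0)$, and changes sign $p$ times on the support of $r$. Forsythe's iteration is
$$r\mapsto r'\coloneqq\pi_r(\Lambda)r/\beta(r).$$
Let $P_r$ be the orthogonal projector onto $\K_p(\Lambda,r)$, so that $P_rr'=0$.

\subsection{Regular restarts}
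Fix $\beta_0,K>0$. We call a restart \emph{regular} if $\beta(r)\ge\beta_0$, $|\tau|\le K$, $\norm E\le K$, and
$$\delta\coloneqq a+\gamma+\eps^2$$
is below a small threshold depending on $\beta_0$ and $K$. Constants in statements about regular restarts may depend on $\beta_0$ and $K$. They are uniform in $r$ because $\{\beta\ge\beta_0\}$ is compact.

\begin{lemma}\label{lem:regular}
In a regular restart the shifts lie in $[\lambda_N,\lambda_0-c]$, we have $\psi=\pi_r+O(\eps+\delta)$, and
\begin{equation}\label{eq:step}
r^+=r'-\eps P_rFr'+O(\delta),\qquad r_i^+=(1+O(\delta))\,\frac{\psi(\lambda_i)}{\beta(r)}\,r_i .
\end{equation}
\end{lemma}
\begin{proof}
The orthogonal complement of $\U$ has a basis $\tilde Z=Z+O(a)$, and $Z^T$ is boundedly invertible on $\Sp\{e_i\}$. For $y\in\Sp\{e_i\}$ this gives
\begin{equation}\label{eq:quotient}
\begin{aligned}
\min_{u\in\U}\norm{\Omega(y+u)}^2&=y^T\tilde Z(\tilde Z^TG^{-1}\tilde Z)^{-1}\tilde Z^Ty\\
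&=(Z^Ty)^T\bigl(I+\eps F+O(a+\eps^2)\bigr)Z^Ty .
\end{aligned}
\end{equation}
Scale $v$ so that $Z^Ts=r$, and let $q$ be the quotient of $\chi$ by $\Xi$. Then $\chi(A)v=q(A)s+\sum\mu_l\hat f_l$, and $q$ minimizes \eqref{eq:quotient} with $Z^Ty=q(\Lambda)r$. The normal equations give $\mu_l=O(1)$ and
$$q(\Lambda)r=\beta(r)(r'-\eps P_rFr')+O(\delta).$$
In particular $q=\pi_r+O(\eps+\delta)$. The remainder $\chi-\Xi q$ has degree less than $k$ and takes the value $\mu_l/w_l=O(a)$ at $\xi_l$. The zeros of $\Xi q$ are real and uniformly separated, so those of $\chi$ are real and within $O(a)$ of them. Hence $\psi=q+O(a)$. By \eqref{eq:exact}, $\tau^+=(1+O(\gamma))\tau$. Since $P_rFr'\perp r'$, we have $\norm{\psi(\Lambda)r}=\beta(r)+O(\delta)$, and \eqref{eq:step} follows.
\end{proof}

\begin{lemma}\label{lem:visible}
After $t$ consecutive regular restarts,
\begin{gather*}
e^{-C\gamma t}\le\tau_t/\tau_0\le e^{-c\gamma t},\qquad 1/|r_0^{(t)}|\le C+Ce^{-ct}/|r_0^{(0)}|,\\
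a_k^{(t)}\le C\gamma|\tau_t|+Ce^{-ct}a_k^{(0)},\qquad a_l^{(t)}\le Ce^{-ct}a_l^{(0)}\quad(l<k).
\end{gather*}
\end{lemma}
\begin{proof}
The bound on $\tau$ follows from \eqref{eq:exact} and the location of the shifts. Put $\norm q_*^2=\sum_{i\ge1}q(\lambda_i)^2r_i^2/(\lambda_0-\lambda_i)$ and $\Phi=\norm1_*^2/r_0^2$. Then
$$\Phi^+/\Phi=(1+O(\gamma))\norm{q}_*^2/\norm1_*^2,\qquad q\coloneqq\psi/\psi(\lambda_0).$$
When $r_0=0$ and $\psi=\pi_r$, the polynomials $q$ and $1-q$ are orthogonal for $\norm\cdot_*$, because $(1-q(z))/(\lambda_0-z)$ has degree less than $p$. In that case $\norm q_*<\norm1_*$. By compactness, $\Phi^+\le(1-c)\Phi$ whenever $|r_0|$ is small enough. Otherwise $\Phi^+\le C$. This proves the bound on $r_0$, and \eqref{eq:err} gives the bound on $a_k$. In particular $a_k^{(t)}\le Ca_k^{(0)}$. Finally, $a_l/a_k=|w_k/w_l|$ is multiplied at each restart by $\psi(\xi_k)/\psi(\xi_l)\le1-c$.
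\end{proof}

\subsection{The deterministic method}
Here $G=I$, and we allow $\gamma=0$. Let $M_j(v)$ be the minimum of $\norm{q(A)v}$ over monic $q$ of degree $j$, and put $B(v)=M_m(v)/M_k(v)$. By \eqref{eq:quotient},
\begin{equation}\label{eq:B}
B(v)=(1+O(a))\,\beta(r).
\end{equation}
The next lemma adapts Forsythe's monotonicity to thick restarts.

\begin{lemma}\label{lem:B}
If $B(v)>0$, then $B(v^+)>0$ and $B(v^+)\ge B(v)\cos\angle(\U,\U^+)$.
\end{lemma}
\begin{proof}
Let $u=\chi(A)v=(\chi/\psi)(A)v^+$. Since $\chi$ changes sign $m$ times on the spectral support of $v$, the supports of $u$ and $v^+$ have at least $m+1$ points. Thus $B(v^+)>0$. Also $u\perp\K_m(A,v)\supset\U^+$, so $M_k(v^+)=\norm u=M_m(v)$.

Choose a unit vector $y\in\K_{k+1}(A,v)$ orthogonal to $\U^+$, and let $\ell$ be its coefficient on $A^kv$. Any monic $P$ of degree $m$ satisfies $P(A)v^+\in q(A)u+\U^+$ for some monic $q$ of degree $p$. Hence $y^TP(A)v^+=(q(A)y)^Tu=\ell\norm u^2$, and
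$$B(v^+)\ge|\ell|\norm u=B(v)\dist(y,\U)\ge B(v)\cos\angle(\U,\U^+).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:initial}
Let $N\ge p+1$. There is $\beta_0>0$ with the following property. For every $a_*>0$ there is $t_0$ such that, if $\gamma$ and $\norm{G-I}$ are small enough, then $\beta(r)\ge4\beta_0$ and $a\le a_*$ at time $t_0$, and $1/2\le\tau_t/\tau_0\le2$ for $t\le t_0$.
\end{lemma}
\begin{proof}
First let $\gamma=0$ and $G=I$, and restrict $A$ to the cyclic subspace of $v$. There it has $k+N\ge m+1$ simple eigenvalues. By Lemma~\ref{lem:B} the method never breaks down. By interlacing the shifts are at most $\lambda_1$, so the $w_l$ stay nonzero and $\tau$ is constant.

We recall the standard convergence argument; compare \cite{Sorensen}. The retained Ritz values are nondecreasing in $t$. The search space contains $\U+A\U$, so comparison with a gradient step shows that their sum increases by at least a constant times the squared residual of $\U$. The retained Ritz pairs therefore converge to $k$ distinct eigenpairs. Suppose that $\theta_k\to\lambda_j$ with $j\ge1$, so that some eigenvalue $\xi>\lambda_j$ is missed. All shifts are then below $\lambda_j$, and the modulus of the ratio between the components of $v$ at $\xi$ and $\lambda_j$ increases. This contradicts the convergence in direction of the Ritz vector $\prod_{l<k}(A-\theta_lI)v^+$ to $e_j$. Thus $\U_t$ tends to the span of the top $k$ eigenvectors, and $a\to0$.

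It follows that $\theta_k-\theta_{k+1}$ is eventually bounded below. The sum of the retained Ritz values increases by at least $(\theta_k-\theta_{k+1})\sin^2\angle(\U_t,\U_{t+1})$, so these squared sines are summable. Lemma~\ref{lem:B} and \eqref{eq:B} give $\liminf\beta(r^{(t)})>0$. Call this limit $5\beta_0$ and choose $t_0$ large. The first $t_0$ restarts depend continuously on $(\gamma,G)$ near $(0,I)$, since their Ritz values are simple. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Apply Lemma~\ref{lem:initial} with $a_*$ small, and count time from $t_0$. As long as $\beta\ge\beta_0$, Lemma~\ref{lem:visible} keeps $a$ small, so the restarts are regular. It also gives
$$\angle(\U_t,\U_{t+1})\le C\bigl(a^{(t)}+a^{(t+1)}+|\tau_t-\tau_{t+1}|\bigr)\le C(\gamma e^{-c\gamma t}+a_*e^{-ct}).$$
The squares of these angles sum to $O(\gamma+a_*^2)$. By Lemma~\ref{lem:B} and \eqref{eq:B}, $\beta$ never falls below $2\beta_0$. All restarts are therefore regular, and $\err_t\ge|\tau_t|\ge ce^{-C\gamma t}$.
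\end{proof}

\section{The drift induced by a sketch}\label{sec:drift}
KS is slow because $\beta$ stays bounded below, which keeps the shifts away from $\lambda_0$. We now compute how a sketch changes this.

\subsection{Slow variation of the polynomials}
For $\beta(r)>0$, define
$$h_r\coloneqq\pi_{r'}-\pi_r,\qquad Q_r\coloneqq\frac{\pi_r\pi_{r'}}{\beta(r)\beta(r')},\qquad D(r)\coloneqq\norm{r''-r}^2=\sum_i(Q_r(\lambda_i)-1)^2r_i^2 .$$
Thus $D(r)=0$ exactly on the two-cycles of Forsythe's iteration. The following lemma is known; see \cite{Forsythe} and \cite[Lemma 2.1]{CST}. We include its short proof.

\begin{lemma}\label{lem:forsythe}
If $\beta(r)\ge\beta_0$, then $\beta(r)/\beta(r')=1-D(r)/2$ and $\pi_{r''}=\pi_r+O(D(r))$.
\end{lemma}
\begin{proof}
Every monic $q$ of degree $p$ satisfies $r^Tq(\Lambda)r'=\beta(r)$. Hence $\beta(r')\ge\beta(r)$ and $r^Tr''=\beta(r)/\beta(r')$, which is the first claim. If $\deg P<p$, orthogonality for $r$ and for $r'$ gives $\sum(\pi_rP)(\lambda_i)r_i^2=\sum(\pi_rPQ_r)(\lambda_i)r_i^2=0$. Therefore
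$$\sum_i(\pi_rP)(\lambda_i)(r_i'')^2=\sum_i(\pi_rP)(\lambda_i)(Q_r(\lambda_i)-1)^2r_i^2=O(D(r)\norm P).$$
So $\pi_r$ satisfies the normal equations for $\pi_{r''}$ up to $O(D(r))$.
\end{proof}

We abbreviate $\beta_t=\beta(r^{(t)})$, and likewise $D_t$ and $\pi_t$.

\begin{lemma}\label{lem:slow}
Consider two consecutive regular restarts from $r=r^{(t)}$, and let $\delta$ and $\norm E$ denote the larger of their two values. They multiply each $r_i$ by $Q_r(\lambda_i)+O(\eps+\delta)$, and
\begin{align}
\log\beta_{t+1}-\log\beta_t&\ge D_t/2-C(\eps\norm E+\delta),\label{eq:one}\\
\norm{\pi_{t+2}-\pi_t}+|\beta_{t+1}-\beta_t|&\le C(D_t+\eps\norm E+\delta).\label{eq:poly}
\end{align}
If they use the same sketch, then
\begin{equation}\label{eq:two}
\log\beta_{t+2}-\log\beta_t\ge(D_t+D_{t+1})/4+\eps\Gamma_F(r)-C\delta,
\end{equation}
where
$$\Gamma_F(r)\coloneqq\frac1{2\beta(r)^2}\sum_{i,j}F_{ij}r_ir_j\bigl(h_r(\lambda_i)-h_r(\lambda_j)\bigr)\bigl(\pi_r(\lambda_i)-\pi_r(\lambda_j)\bigr).$$
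\end{lemma}
\begin{proof}
All claims except \eqref{eq:two} follow from Lemmas~\ref{lem:regular} and~\ref{lem:forsythe} and smoothness. The gradient of $\log\beta$ on the sphere at $r'$ is
$$\pi_{r'}(\Lambda)^2r'/\beta(r')^2-r'=h_r(\Lambda)r/\beta_t+O(\sqrt{D_t}).$$
Since $\deg h_r<p$, the main term lies in the range of $P_r$. By \eqref{eq:step},
$$\log\beta_{t+1}-\log\beta_t\ge D_t/2-(\eps/\beta_t)\,(h_r(\Lambda)r)^TFr'-C(\eps\sqrt{D_t}+\delta).$$
At the next restart $(r,r',h_r,\beta_t,F)$ is replaced by $(r',r,-h_r,\beta_t,F)$, up to $O(\sqrt{D_t}+\eps+\delta)$. The two terms linear in $F$ add up to
$$(\eps/\beta_t)\bigl[(h_r(\Lambda)r')^TFr-(h_r(\Lambda)r)^TFr'\bigr]=\eps\Gamma_F(r).$$
The errors are absorbed using $C\eps\sqrt D\le D/4+C^2\eps^2$.
\end{proof}

\subsection{A differential equation on a face}
A \emph{face} is a set $S\subset\{0,\dots,N\}$ of $p+1$ indices that contains $0$. Put
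$$\omega(z)=\prod_{i\in S}(z-\lambda_i),\qquad b_i=1/\omega'(\lambda_i),\qquad \bar r_i=b_i/r_i\quad(i\in S),$$
and $\bar r_i=0$ for $i\notin S$. The $b_i$ alternate in sign, with $b_0>0$. Since $p\ge2$, there is another $j\in S$ with $b_j>0$.

For $\deg q\le p$, the sum $\sum b_iq(\lambda_i)$ is the coefficient of $z^p$ in $q$. So if $r$ has support $S$, then $r'=\bar r/\norm{\bar r}$, $\beta(r)=1/\norm{\bar r}$ and $r''=r$. Lagrange interpolation of $\pi_r$ and $\pi_{r'}$ then gives
\begin{equation}\label{eq:Q}
Q_r(z)=\omega(z)^2\Bigl(\sum_{i\in S}\frac{r_i^2}{z-\lambda_i}\Bigr)\Bigl(\sum_{i\in S}\frac{\bar r_i^2}{z-\lambda_i}\Bigr).
\end{equation}
For general $r$, let $\rho$ be the norm of its part outside $S$. We use the coordinates $x_i=\log|r_i|$, $i\in S$, \emph{modulo a common additive constant}.

\begin{proposition}\label{prop:drift}
If $\rho$ is small, two regular restarts with the same sketch preserve the signs of $r_i$ for $i\in S$, and they change $x$ by $\eps V+O(\rho^2+\delta)$, where
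\begin{equation}\label{eq:V}
V_i\coloneqq\sum_{j\in S}F_{ij}\Bigl(\frac{b_jr_i}{b_ir_j}-\frac{r_j}{r_i}\Bigr).
\end{equation}
For fixed $r$, as $F$ ranges over the symmetric matrices, $V$ ranges over the hyperplane $\sum b_iV_i=0$.
\end{proposition}
\begin{proof}
The polynomial $\pi_r$ depends smoothly on the squares $r_i^2$, so on $S$ the vector $r'$ is proportional to $\bar r$ up to $O(\rho^2)$. Up to $O(\rho)$, $P_r$ projects onto the vectors supported on $S$ and orthogonal to $\bar r$. As $\eps\rho\le\eps^2+\rho^2$, \eqref{eq:step} shows that $r_i^+$ is proportional to $\bar r_i-\eps(F\bar r)_i+O(\rho^2+\delta)$ for $i\in S$. Applying this twice gives \eqref{eq:V}.

Next, $b_iV_i=\sum_jF_{ij}(b_jr_i/r_j-b_ir_j/r_i)$. The bracket is antisymmetric in $(i,j)$, so $\sum b_iV_i=0$. It is nonzero for consecutive indices of $S$, because $b_ib_j<0$. These $p$ pairs span the hyperplane.
\end{proof}

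Suppose that $a=O(\gamma)$. Over $O(1/\eps)$ regular restarts with one sketch, $\tau$ and $F$ change by $o(1)$, and $\sum\delta=o(1)$. Proposition~\ref{prop:drift} is then an Euler scheme with step $\eps$ for
\begin{equation}\label{eq:ode}
\dot x=V(x).
\end{equation}
By the discrete Gronwall inequality, the iterates follow any compact piece of a solution up to $O(\sum\rho^2)+o(1)$. An epoch lasts $1+o(1)$ units of time.

\begin{remark}
There is no drift if $F$ is diagonal, or if $p=1$, since $V$ is then a constant vector. The effect needs at least two shifts and a Gram matrix that does not commute with $A$.
\end{remark}

\section{Driving a shift to the edge of the spectrum}\label{sec:edge}
Solutions of \eqref{eq:ode} can reach $r_0=0$ in finite time. This section follows the iteration down to $|r_0|\asymp\sqrt\gamma$, where the restarts are no longer regular.

\subsection{A restart near the boundary of a face}
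Let $\nu\coloneqq\min_{i\in S}|r_i|/\max_{i\in S}|r_i|$ and $g\coloneqq\gamma\norm{\bar r}^2/\bar r_0^2$. The constants in the next lemma depend on $K$ but not on $\nu$.

\begin{lemma}\label{lem:singular}
Assume that $|\tau|,\norm E\le K$, that $\gamma\le\eps$, that $\eps/\nu$ is small enough, and that $\rho,a_1,\dots,a_{k-1}\le\gamma^5$. Then the shifts lie in $(\lambda_N,\lambda_0)$,
\begin{equation}\label{eq:gain}
0<\tau^+/\tau\le1/(1+cg),
\end{equation}
and, for $i\in S$ and up to a common factor,
\begin{equation}\label{eq:singular}
r_i^+=\bigl(\bar r_i-\eps(F\bar r)_i+O(\eps^2\norm{\bar r})\bigr)\exp\bigl(O(\gamma+|\tau|-|\tau^+|)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Scale $v$ so that $Z^Ts=r$. Call the $m+1$ zeros of $W=\Xi\omega$ the main nodes. In this proof $z_i$ runs over them, $v_i$ is the component of $v$ at $z_i$, and the index $*$ stands for $\xi_k$. Set $y_i=1/(v_iW'(z_i))$. Then
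$$y_i=b_i/s_i\ \ (i\in S),\qquad y_*=-(1+O(\gamma))\tau y_0,$$
and the entries at $\xi_1,\dots,\xi_{k-1}$ are $O(\gamma^5)$. Thus $y=Z\bar r+O(\gamma\norm{\bar r})$ and $\norm y\asymp1/\nu$.

A vector $P(A)v$ with $\deg P\le m$ is determined by its main coordinates $u$, through
$$P(z)=W(z)\sum_i\frac{y_iu_i}{z-z_i}.$$
Its other coordinates are $O(\rho\norm u/\nu)=O(\eps^2\norm u)$, and it lies in $\K_m(A,v)$ exactly when $y^Tu=0$. The vector $\chi(A)v$ is sketch-orthogonal to this hyperplane. Up to a factor, its main coordinates are therefore
\begin{equation}\label{eq:u}
u_i=y_i-\eps(Ey)_i+O(\eps^2\norm y).
\end{equation}
Put $\mu_i=y_iu_i$. Since $\eps/\nu$ is small, $y_i^2/2\le\mu_i\le2y_i^2$ for $i\in S$, $|\mu_*|\le C|\tau|\mu_0$, and $\mu_*\ge-\mu_0/4$. The other $\mu_i$ are $O(\gamma^5\norm y^2)$. The function $\chi/W$ is proportional to
$$\sum_i\frac{\mu_i}{z-z_i}=\frac{\mu_0}{z-\lambda_0}+\frac{\mu_*}{z-\xi_k}+R(z).$$
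Between the second largest node of $S$ and $\xi_k+\gamma$, we have $R(z)\ge c\sum_{i\in S\setminus\{0\}}y_i^2$.

We locate all $m$ zeros of $\chi$. One lies in each of the $p$ gaps between the nodes of $S$, since their residues are positive. One lies within $O(\gamma^5)$ of each $\xi_l$, $l<k$, since the other terms add up to at least $c\norm y^2$ near $\xi_l$. The last lies in $(\lambda_0,\xi_k+\gamma)$, because the displayed function times $z-\xi_k$ goes from $-\infty$ to a positive value there. The zeros in the $p$ gaps are thus the shifts.

At the largest shift, $(\mu_0+|\mu_*|)/(\lambda_0-\theta_{k+1})\ge R(\theta_{k+1})$. Together with $\lambda_0-\theta_{k+1}\le C$, this gives $\gamma/(\lambda_0-\theta_{k+1})\ge cg$. Now \eqref{eq:gain} follows from \eqref{eq:exact}. It implies
\begin{equation}\label{eq:telescope}
|\tau|\min(g,1)\le C(|\tau|-|\tau^+|).
\end{equation}

For $i\in S$, the entry $s_i^+=\psi(\lambda_i)s_i$ is proportional to $u_i\prod_{l\le k}(\xi_l-\lambda_i)/(\theta_l-\lambda_i)$. Every factor in the product is $1+O(\gamma)$, except the one with $i=0$ and $l=k$. The equation for $\theta_k$ gives this factor as
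$$\frac\gamma{\theta_k-\lambda_0}=1+\frac{\mu_*}{\mu_0+(\theta_k-\lambda_0)R(\theta_k)}=\Bigl(1+\frac{\mu_*}{\mu_0}\Bigr)\exp\bigl(O(|\tau|\min(g,1))\bigr),$$
because $0\le(\theta_k-\lambda_0)R(\theta_k)\le Cg\mu_0$. Moreover,
$$u_0(1+\mu_*/\mu_0)=u_0+(y_*/y_0)u_*=(1+O(\gamma))\sqrt{1+\tau^2}\,(Z^Tu)_0 .$$
To obtain $r_0^+$ we divide by $\sqrt{1+(\tau^+)^2}$. By \eqref{eq:telescope}, $r_i^+$ is proportional to $(Z^Tu)_i$ times the exponential factor in \eqref{eq:singular}. Substituting \eqref{eq:u} completes the proof.
\end{proof}

\subsection{The accelerated phase}
The point of the next result is that $|r_0|$ decreases at constant speed. It therefore spends order $\sqrt\gamma/\eps$ restarts at the scale $\sqrt\gamma$, where every second restart reduces $\tau$ by a fixed factor.

\begin{proposition}\label{prop:fall}
Let $j\in S\setminus\{0\}$ with $b_j>0$, and let $K\ge1$. There are $\sigma,M>0$ such that the following holds for each fixed $\nu_0>0$ in the limit \eqref{eq:limit}. Assume that $|\tau|,\norm E\le K$, that $\rho,a_1,\dots,a_{k-1}\le e^{-M/\eps}$, that $|r_0|\ge\nu_0$, and that
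\begin{gather}
|r_0|\le\sigma|r_i|\le\sigma^2|r_j|\quad\text{for all } i\in S\setminus\{0,j\},\label{eq:corner}\\
\sgn(r_0r_j)\,(e_0-\tilde\tau f_k)^TEe_j\ge1/K\quad\text{for all $\tilde\tau$ between $0$ and $\tau$}.\label{eq:sign}
\end{gather}
Then the run succeeds within $1/(2\eps)$ restarts with this sketch.
\end{proposition}
\begin{proof}
We argue by induction while $\nu\ge c\sqrt\gamma$, and check the smallness of $\rho$ and $a_l$ at the end. Apply \eqref{eq:singular} twice and take logarithms. Two restarts change $x_i$ by
$$\eps V_i+O(\eps^2/\nu^2)+\vartheta_i,\qquad|\vartheta_i|\le C(\gamma+|\tau|-|\tau^{++}|).$$
Over at most $1/\eps$ restarts, the sum of the $|\vartheta_i|$ is bounded by a constant $C_1$ depending only on $K$ and the spectrum. Let $\hat x_i$ be $x_i$ minus the accumulated $\vartheta_i$.

The sign of $r_0r_j$ is preserved, and $\tau$ moves monotonically towards $0$. By \eqref{eq:sign}, $\sgn(r_0r_j)F_{0j}\ge c$ throughout. If \eqref{eq:corner} holds with a constant $\sigma_1$ in place of $\sigma$, then $\nu=|r_0/r_j|$, and \eqref{eq:V} gives
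$$\nu V_0=-|F_{0j}|+O(\sigma_1),\qquad\nu V_j=\frac{b_0}{b_j}|F_{0j}|+O(\sigma_1),\qquad\nu V_i=O(\sigma_1)\quad(i\ne0,j).$$
Fix $\sigma_1$ small. As $\eps/\nu=o(1)$, both $\hat x_0-\hat x_i$ and $\hat x_i-\hat x_j$ then decrease by an amount $\asymp\eps/\nu$ in each pair of restarts. If $\sigma\le e^{-2C_1}\sigma_1$, condition \eqref{eq:corner} with $\sigma_1$ persists.

Thus $\hat\nu\coloneqq\exp(\hat x_0-\hat x_j)\asymp\nu$ decreases by an amount $\asymp\eps$ in each pair. Stop when $\hat\nu\le\sqrt\gamma$. This takes $O(\sigma^2/\eps)$ restarts, which is at most $1/(2\eps)$ for small $\sigma$. At least $c\sqrt\gamma/\eps$ pairs start with $\sqrt\gamma<\hat\nu\le2\sqrt\gamma$. In the second restart of such a pair, the numbers $b_i/r_i^+$ are proportional to $r_i$ up to bounded factors, so $g\asymp\gamma/\nu^2\asymp1$. By \eqref{eq:gain}, the final $|\tau|$ is at most $K\exp(-c\sqrt\gamma/\eps)$.

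Since $\norm{\psi(\Lambda)r}\ge\beta(r)\ge c\nu$, a restart multiplies $\rho$ by at most $C/\nu$. Counting pairs backwards from the end, the logarithm of the total growth is at most
$$2\sum_{1\le i\le1/\eps}\log\frac C{i\eps}=O(1/\eps).$$
The ratios $a_l/a_k$ decrease, and $a_k$ grows by a factor at most $C/\sqrt\gamma$ by \eqref{eq:err}. For large $M$, all of $\rho,a_1,\dots,a_{k-1}$ therefore stay below $e^{-1/\eps}\le\gamma^5$. This closes the induction. At the end $a_k\le C|\tau|$, and \eqref{eq:err} shows that the run succeeds.
\end{proof}

Define $\zeta\coloneqq\sqrt{b_j/b_0}\,|r_0/r_j|$, with $j$ as above. It is a function of $x$.

\begin{corollary}\label{cor:finish}
Let $\mathcal X$ be a compact set of coordinates $x$ on which $\zeta\ne1$, and let $K\ge1$. There are $\phi,\kappa,M>0$ such that the following holds in the limit \eqref{eq:limit}. If
\begin{equation}\label{eq:ready}
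x\in\mathcal X,\qquad|\tau|\le K,\qquad\rho,a_1,\dots,a_{k-1}\le e^{-M/\eps},
\end{equation}
and $E$ is within $\kappa$ of $E_*=\phi\sgn(r_0r_j)(e_0e_j^T+e_je_0^T)$, then the run succeeds within $L$ restarts with this sketch.
\end{corollary}
\begin{proof}
Here $a=O(\gamma)$ by \eqref{eq:err}. One restart replaces $\zeta$ by $1/\zeta+o(1)$ and preserves $\sgn(r_0r_j)$, so we may assume $\zeta\le1-c$. For $E=E_*$, equation \eqref{eq:ode} conserves $b_0x_0+b_jx_j$ and every other $x_i$, and
$$\dot\zeta=-\frac{\phi}{\sqrt{1+\tau^2}}\Bigl(\sqrt{b_j/b_0}+\sqrt{b_0/b_j}\Bigr)(1-\zeta^2).$$
Choose $\phi$ so large that $\zeta$ reaches $0$ before time $1/2$. Then $x_0\to-\infty$ and $x_j\to+\infty$. For small $\kappa$, \eqref{eq:sign} holds after enlarging $K$. Take $\sigma$ from Proposition~\ref{prop:fall}, and stop the solution when \eqref{eq:corner} holds with $\sigma/2$. The stopped solutions stay in a compact set. For small $\kappa$, the iterates follow them through regular restarts and reach \eqref{eq:corner} with $|r_0|$ bounded below. Meanwhile $\rho$ and the $a_l$ grow by at most $e^{C/\eps}$. Proposition~\ref{prop:fall} applies if $M$ is large enough.
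\end{proof}

\section{Reaching the accelerated phase}\label{sec:proofs}
It remains to reach a state satisfying \eqref{eq:ready}. By \eqref{eq:ball}, we may prescribe $E$ approximately in a bounded number of epochs, at the cost of a constant factor in probability. Such a prescribed matrix is called a \emph{target}. Targets only describe an event, and the algorithm does not use them.

\subsection{General starting vectors}
Take $\beta_0$ from Lemma~\ref{lem:initial}, with $a_*$ small. If $\norm E$ is small enough in the first epoch, then Lemma~\ref{lem:visible} and \eqref{eq:one} keep $\beta\ge2\beta_0$ from time $t_0$ to the end of that epoch. At time $t_0$ we have $1/|r_0|=O(1/\gamma)$ by \eqref{eq:err}. Since $L\ge\gamma^{-1/2}$, Lemma~\ref{lem:visible} gives constants $c_0,C$ such that
\begin{equation}\label{eq:standing}
|r_0|\ge c_0,\qquad a\le C\gamma,\qquad|\tau|\le C
\end{equation}
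from the end of the first epoch on, for as long as $\beta\ge\beta_0$ and $\norm E\le1$. Let
$$\mathcal C\coloneqq\{r:\norm r=1,\ \beta(r)\ge2\beta_0,\ |r_0|\ge c_0\}.$$
The following lemma says that we can either finish or raise the bounded quantity $\beta$.

\begin{lemma}\label{lem:stage}
Let the spectrum be generic and $r^*\in\mathcal C$. There are a neighborhood $\mathcal O$ of $r^*$, numbers $\kappa,\Delta>0$, an integer $J$, and a rule that chooses bounded targets from the past, with the following property in the limit \eqref{eq:limit}. Suppose that, in the situation above, an epoch starts with $r\in\mathcal O\cap\mathcal C$, and that each subsequent $E$ is within $\kappa$ of its target. Then within $J$ epochs either the run succeeds, or an epoch ends with $\log\beta$ increased by at least $\Delta$. In the second case $\beta\ge\beta_0$ and $\norm E\le1$ throughout.
\end{lemma}
\begin{proof}
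We specify targets for $F$. They are realized by $E_*=ZFZ^T$, since $Z$ changes by $o(1)$ during a bounded number of epochs. Except in a final successful epoch, the targets have norm $O(\alpha)$ for a small $\alpha>0$, and only the first is nonzero. By \eqref{eq:one}, $\beta$ stays above $\beta_0$. We choose $\mathcal O$ and $\kappa$ last, and then take the limit \eqref{eq:limit}. The errors due to these three sources can be made smaller than $\alpha^2$, and we absorb them without further mention.

Write $\pi,h,Q,\beta^*$ for the quantities at $r^*$, and $\pi_i,h_i$ for their values at $\lambda_i$. Let $\mathcal D$ be the sum of the $D_t$ over the epochs under consideration.

\emph{Case 1: $D(r^*)>0$.} Use the target $0$ for one epoch and apply \eqref{eq:one}.

In the other cases $D(r^*)=0$. The support of $r^*$ is then contained in $S_+\coloneqq\{i:Q(\lambda_i)=1\}$, and
\begin{equation}\label{eq:quadratic}
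\pi_i(\pi_i+h_i)=(\beta^*)^2\qquad(i\in S_+).
\end{equation}

\emph{Case 2: $D(r^*)=0$ and $h$ is not constant.} Let $\sigma_i=\pm1$ be the signs of the entries of $r$ at the start of the epoch, with either sign at a zero entry. For one epoch use the target
$$F_{ij}=\alpha\,\sigma_i\sigma_j(h_i-h_j)(\pi_i-\pi_j)\quad(i,j\in S_+),$$
with all other entries zero. By \eqref{eq:one}, $\log\beta$ increases by at least $\mathcal D/2-C_2\alpha$. We are done unless $\mathcal D\le4C_2\alpha$. In that case, by \eqref{eq:poly}, the iterates at even times have $D(r)=O(\alpha)$ and $(\pi_r,h_r,\beta(r))=(\pi,h,\beta^*)+O(\alpha)$. Their multipliers on $S_+$ are positive, so $\sigma_ir_i\ge0$ persists there. As $\alpha\to0$, these iterates are uniformly close to the compact set
$$\mathcal F=\{r:D(r)=0,\ (\pi_r,h_r,\beta(r))=(\pi,h,\beta^*),\ \sigma_ir_i\ge0\text{ on }S_+\}.$$
On $\mathcal F$ we have
$$\Gamma_F(r)/\alpha=\frac1{2(\beta^*)^2}\sum_{i,j\in S_+}|r_ir_j|(h_i-h_j)^2(\pi_i-\pi_j)^2>0 .$$
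Indeed, the support of $r$ lies in $S_+$ and has at least $p+1$ points. So $h$ takes two different values on it, and $h_i\ne h_j$ implies $\pi_i\ne\pi_j$ by \eqref{eq:quadratic}. By compactness, $\Gamma_F\ge c\alpha$ at all even times if $\alpha$ is small. By \eqref{eq:two}, $\log\beta$ increases by at least $c\alpha/2$.

\emph{Case 3: $D(r^*)=0$ and $h$ is constant.} By \eqref{eq:quadratic}, $\pi+h/2$ has constant nonzero modulus on $S_+$. Genericity gives $|S_+|=p+1$. Thus $S\coloneqq S_+$ is the support of $r^*$, and it is a face because $|r_0^*|\ge c_0$. Fix $j\in S\setminus\{0\}$ with $b_j>0$.

We first find a direction in which the multipliers equal to $-1$ change. Suppose $Q(z)=-1$. The two sums $\Sigma_1,\Sigma_2$ in \eqref{eq:Q} then have opposite signs, and
$$\frac{\partial}{\partial x_i}\log|Q_r(z)|=\frac2{z-\lambda_i}\Bigl(\frac{r_i^2}{\Sigma_1}-\frac{\bar r_i^2}{\Sigma_2}\Bigr)\quad\text{at }r=r^*.$$
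This nonzero vector changes sign at most once along $S$. It is not a multiple of $(b_i)$, which changes sign $p\ge2$ times. The gradient of $\log\zeta$ is not such a multiple either, since it has a zero entry. By Proposition~\ref{prop:drift}, there is a symmetric $F_0$ whose drift $V^*$ at $r^*$ gives nonzero derivatives to $\zeta$ and to every $Q_r(\lambda_i)$ with $Q(\lambda_i)=-1$.

Use the target $\alpha F_0$ for one epoch and then the target $0$ for $2H$ epochs, where $H$ is fixed below. By \eqref{eq:poly}, $h_r$ stays within $C(\mathcal D+\alpha)$ of a constant. Hence $|\Gamma_F|\le C\alpha(\mathcal D+\alpha)$ in the first of these epochs. By \eqref{eq:two}, the total increase of $\log\beta$ is at least
$$\mathcal D/4-C\alpha(\mathcal D+\alpha).$$
If $\mathcal D\ge\alpha^{3/2}$ and $\alpha$ is small, this is at least $\alpha^{3/2}/8$.

Suppose instead that $\mathcal D<\alpha^{3/2}$. At even times $Q_r=Q+O(\alpha)$, and $Q(\lambda_i)\ne1$ outside $S$, so $\rho^2\le CD(r)$. By Proposition~\ref{prop:drift},
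\begin{equation}\label{eq:moved}
\norm{x-x^*-\alpha V^*}\le C\alpha^{3/2}
\end{equation}
at all even times of the last $2H$ epochs, with $C$ independent of $H$. Let $\mathcal X$ be the set defined by \eqref{eq:moved}. For small $\alpha$ we have $\zeta\ne1$ on $\mathcal X$. Also $Q_r$ is given by \eqref{eq:Q} up to $O(\rho^2)=O(\alpha^{3/2})$. So for each $i\notin S$, either $|Q_r(\lambda_i)|\le1-c\alpha$ at all these times, or $|Q_r(\lambda_i)|\ge1+c\alpha$ at all of them.

In both cases $|r_i|\le\exp(-c\alpha H/\eps)$ at the midpoint of the $2H$ epochs. In the first case this is because $r_i$ has been decaying. In the second it is because $r_i$ goes on growing and cannot exceed $1$ in modulus. By Lemma~\ref{lem:visible}, $a_1,\dots,a_{k-1}$ obey the same bound. Having fixed $\alpha$, take $M$ from Corollary~\ref{cor:finish} and then $H$ large. We conclude that $\mathcal D<\alpha^{3/2}$ implies \eqref{eq:ready} at the midpoint.

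The rule is now as follows. If \eqref{eq:ready} holds at the midpoint, use the target of Corollary~\ref{cor:finish} in the next epoch, and the run succeeds. Otherwise complete the $2H$ epochs. Then necessarily $\mathcal D\ge\alpha^{3/2}$, and $\log\beta$ has increased by at least $\alpha^{3/2}/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Cover the compact set $\mathcal C$ by finitely many neighborhoods from Lemma~\ref{lem:stage}, and take the smallest $\kappa,\Delta$ and the largest $J$. Use the target $0$ in the first epoch, which then ends in $\mathcal C$. Apply Lemma~\ref{lem:stage} repeatedly. Each application that does not end in success raises $\log\beta$ by $\Delta$ and, by \eqref{eq:standing}, ends in $\mathcal C$ again. Since $\beta\le\norm\Lambda^p$, the run succeeds within a bounded number of epochs, provided that every $E$ is within $\kappa$ of its target. The targets are bounded and depend only on earlier sketches. By independence and \eqref{eq:ball}, this event has probability bounded below.
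\end{proof}

\subsection{The method with a single sketch}
\begin{proof}[Proof of Theorem~\ref{th:single}]
In both parts the starting vectors will have $\tau\asymp1$, $a=O(\gamma)$ and $\beta(r)$ bounded below. The proof of Theorem~\ref{th:main}(i) then applies with $t_0=0$. We prove (ii).

(a) Take the monic polynomial of degree $p$ with least maximum modulus on $\lambda_0,\dots,\lambda_N$, and scale it to a polynomial $T$ for which this maximum is $1$. It equioscillates on a set $S$ of $p+1$ indices. We have $0\in S$ because $|T|$ increases to the right of its zeros, and $|T(\lambda_i)|<1$ outside $S$ by genericity. Let $r^*$ be supported on $S$, with entries proportional to $\sqrt{|b_i|}$. Then $\zeta=1$, and $Q_{r^*}=T^2$ by \eqref{eq:Q}.

The differential equation in the proof of Corollary~\ref{cor:finish} has an orbit with $\zeta<1$ that tends to $r^*$ as time goes to $-\infty$. As a curve, this orbit does not depend on $\phi$ or $\tau$. Choose a point $r^1$ on it such that $|Q_r(\lambda_i)|\le1-c$ for all $i\notin S$ on the arc from $r^*$ to $r^1$. Apply Corollary~\ref{cor:finish} to a small compact neighborhood $\mathcal X$ of its coordinates, which gives $\phi,\kappa,M$. Then choose a point $r^0$ on the arc from which the solution needs time at least $H$ to reach $r^1$, for every $\tau\in[1/2,1]$.

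Our open set consists of the vectors $v$ with $r$ close to $r^0$, $1/2<\tau<1$, and $a_l<\gamma$ for $l<k$. It is nonempty, since $s$ and the $w_l$ can be chosen freely. If $E$ is close enough to $E_*$, the iterates follow the arc. Along it $\rho$ decays geometrically by Lemma~\ref{lem:slow}, so that $\sum\rho^2$ is small, and $a_1,\dots,a_{k-1}$ decay by Lemma~\ref{lem:visible}. On arrival near $r^1$ they are at most $e^{-cH/\eps}$. For large $H$ this gives \eqref{eq:ready}, and the run succeeds with the same sketch. By \eqref{eq:ball}, this has probability bounded below.

(b) Here $\tau=1$, $r=-(1/2,1/\sqrt2,1/2)+O(\gamma)$, $b=(1/2,-1,1/2)$ and $\rho=0$. Equation \eqref{eq:ode} conserves $x_0-2x_1+x_2$. With $u=x_0-x_2$, the limiting solution therefore has $r_0/r_1=e^{u/2}/\sqrt2$ and $r_2/r_1=e^{-u/2}/\sqrt2$. By \eqref{eq:V},
$$\dot u=\cosh(u/2)\bigl(8F_{02}\sinh(u/2)+\sqrt8\,(F_{12}-F_{01})\bigr),\qquad u(0)=0 .$$
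If $F_{02}>0$ and $F_{12}\ne F_{01}$, then $|u|\to\infty$ in finite time. The iterates reach \eqref{eq:corner} with $j=2$, after one more restart if $u\to+\infty$. If also $e_0^TEe_2>0$, then \eqref{eq:sign} holds for some $K$, and Proposition~\ref{prop:fall} applies. All constants are uniform on compact sets of matrices $E$ satisfying these three conditions.

In the limit, $F_{02}$ and $e_0^TEe_2$ are centered jointly Gaussian variables with correlation $1/\sqrt2$. They are both positive with probability $3/8$, and $F_{12}\ne F_{01}$ almost surely. A suitable compact set thus has probability greater than $1/3$ for all large $d$.
\end{proof}

\section{Conclusion}
We have shown that sketching can change the order of the number of Krylov-Schur restarts. For symmetric matrices with a small gap $\gamma$, the deterministic method is held to the rate $\gamma$ by an almost monotone quantity. A reused sketch breaks this monotonicity through the drift \eqref{eq:ode}. With probability bounded below, the drift brings a shift within $O(\gamma)$ of the largest unwanted eigenvalue for long enough to give the rate $\sqrt\gamma$. In this regime, the question raised in \cite{DG} has a positive answer, and a correction that restores the deterministic Ritz values also removes the acceleration.

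Future work includes constants that are uniform over dense spectra, sketches with $d=O(m)$, and nonsymmetric matrices. It is also open whether Algorithm~\ref{alg} achieves the accelerated rate with probability close to one without returning to its starting vector.

\end{document}
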